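\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\snr}{\mathsf{snr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mJ}{\mathbf{J}}
\newcommand{\mR}{\mathbf{R}}
\newcommand{\mT}{\mathbf{T}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mY}{\mathbf{Y}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\Cus}{C^{\mathrm{us}}}
\newcommand{\Ccw}{C^{\mathrm{CW}}}

\begin{document}

\title{Equal-Power Code-Domain NOMA:\\ No Capacity Gain from Spreading\\ Without Short Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the largest total throughput of code-domain non-orthogonal multiple-access (NOMA) when the factor graph of the signature matrix has no cycles of length four or six. The setting is a non-fading Gaussian channel with Gaussian inputs, optimum decoding, and at least as many equal-power users as resources. We prove that no choice of degrees, amplitudes and phases on such a graph outperforms placing each user on a single resource, as evenly as possible. The result holds at every system size and signal-to-noise ratio (SNR), and all cases of equality are identified. The condition on cycles is sharp. At a non-integer load, if only 4-cycles are excluded and each user occupies at most $d$ resources, the smallest possible gap to the Cover-Wyner bound is of exact order $1/d$. For regular constant-modulus signatures with $d\le 8$, however, excluding 4-cycles already rules out any gain from spreading. Finally, we allow arbitrary fixed link gains that are known to the scheduler. An unspread allocation is then still optimal once the girth exceeds an explicit constant, which depends only on bounds on the degrees and the link SNRs.
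\end{abstract}

\section{Introduction}

In low-density code-domain (LDCD) non-orthogonal multiple-access (NOMA), each user spreads its symbols over a few of the available resources, and the receiver separates the users by passing messages on the user-resource factor graph \cite{LDS}. Short cycles degrade message passing. Signature matrices are therefore commonly designed without 4-cycles \cite{Song}, and analyzed under the assumption that the graph is locally tree-like.

Under this assumption, Shental, Zaidel and Shamai \cite{SZS} derived the limiting spectrum of \emph{regular} LDCD-NOMA. They observed that its throughput exceeds that of irregular sparse spreading, and also that of dense random spreading \cite{VS}. A closed-form expression and a proof of the latter comparison followed in \cite{ZSS}. Further ensembles were compared in \cite{Le}, where very sparse regular ones were favored, and sparse signatures for fading channels were optimized in \cite{AKT}.

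When the graph is unconstrained, the optimum is the Cover-Wyner bound, which is attained by signature matrices with orthogonal rows of equal norm \cite{RM}. Two orthogonal rows cannot overlap in exactly one position, a fact used in the study of sparse frames \cite{CHKK}. At a non-integer load, every such matrix therefore has a 4-cycle. Cycles have also been found to increase the minimum distance of some small systems with discrete inputs \cite{Song}. These facts suggest a question that comparisons between ensembles leave open: \emph{what is the largest throughput of any signature matrix without short cycles?} To our knowledge, the Cover-Wyner bound has been the only upper bound available for this class.

In this paper we answer the question for equal-power users, Gaussian inputs, a non-fading channel and optimum decoding. If the graph has no 4-cycles and no 6-cycles, then it is optimal \emph{not to spread at all} (Theorem~\ref{thm:main}). Neither a large-system limit nor a sparsity assumption is needed. If 6-cycles are allowed, the Cover-Wyner bound can be approached, at a non-integer load with a gap of exact order $1/d$, where $d$ is the number of resources allowed per user (Theorem~\ref{thm:six}). The regular matrices of \cite{SZS} with $d\le8$ cannot improve on the unspread allocation unless they contain 4-cycles (Theorem~\ref{thm:reg}). With bounded degrees and arbitrary bounded link gains known to the scheduler, spreading again brings no gain, under a much stronger but finite requirement on the girth (Theorem~\ref{thm:gains}).

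Our main observation is that, without 4-cycles and 6-cycles, the first three spectral moments equal those of an \emph{integer-valued} random variable. This is a truncated form of the classical identity between the characteristic and matching polynomials of a forest \cite{GG}. We combine it with Hermite interpolation, in the manner of \cite{BG,CK}, and with optimality conditions of the kind used in determinant maximization (see \cite{Con} for a recent example).

Section~\ref{sec:model} sets up the model. Section~\ref{sec:analysis} states and proves the results. Section~\ref{sec:num} gives a numerical comparison, and Section~\ref{sec:conc} concludes.

\section{Code-Domain NOMA Without Short Cycles}\label{sec:model}

Let $K$ users share $N$ orthogonal resources, with load $\beta\triangleq K/N\ge1$. The received vector is
\begin{equation}
\mathbf{y}=\mA\mathbf{x}+\mathbf{n},
\end{equation}
where the entries of $\mathbf{x}$ are independent Gaussian symbols of power $\snr>0$, and $\mathbf{n}$ is white Gaussian noise of unit variance. A \emph{signature matrix} is any $N\times K$ matrix $\mA$ with unit-norm columns $\va_1,\dots,\va_K$. We write
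\[
\mR\triangleq\mA\mA^\dagger,\qquad w_{nk}\triangleq|A_{nk}|^2,\qquad W_n\triangleq R_{nn}=\sum_k w_{nk},\qquad f(\lambda)\triangleq\ln(1+\snr\,\lambda).
\]
The total throughput per dimension with optimum decoding is
\begin{equation}
C(\mA)\triangleq\frac{1}{2N}\log_2\det(\mI+\snr\,\mR)=\frac{\tr f(\mR)}{2N\ln2}.
\end{equation}
We keep the real-channel normalization of \cite{SZS}, but all proofs allow complex entries. Our upper bounds hold for each matrix, and hence also for averages over random ensembles of admissible matrices.

The \emph{factor graph} joins resource $n$ to user $k$ when $A_{nk}\ne0$. Its \emph{girth} is the length of its shortest cycle, which is even, or infinite for a forest. A user is \emph{unspread} if it occupies a single resource. The matrix is \emph{$(d,\beta d)$-regular} if it has $d$ non-zero entries per column and $\beta d$ per row, all of modulus $1/\sqrt d$.

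We use two benchmarks. Concavity of $f$ gives the Cover-Wyner bound
\begin{equation}
C(\mA)\le\Ccw\triangleq\tfrac12\log_2(1+\beta\,\snr).
\end{equation}
Next, let $j\triangleq\lfloor\beta\rfloor$. Placing either $j$ or $j+1$ unspread users on every resource achieves
\begin{equation}
\Cus\triangleq\frac{j+1-\beta}{2}\log_2(1+j\,\snr)+\frac{\beta-j}{2}\log_2\big(1+(j+1)\snr\big).
\end{equation}
The benchmarks coincide when $\beta$ is an integer, and $\Cus<\Ccw$ otherwise.

Finally, we associate a random unspread allocation with $\mA$. Each user $k$ independently selects a resource $\phi(k)$, with $\Pr\{\phi(k)=n\}=w_{nk}$. Let $M_n$ be the number of users that select resource $n$. It is a sum of independent Bernoulli variables, and $\E M_n=W_n$.

\section{Spectral Analysis Under Girth Constraints}\label{sec:analysis}

We first relate the spectrum of $\mR$ to the counts $M_n$.

\begin{lem}\label{lem:mom}
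Let $p$ be a polynomial.
\begin{enumerate}
\item[(a)] If the girth is at least $6$ and $\deg p\le2$, then $[p(\mR)]_{nn}=\E\,p(M_n)$ for every $n$.
\item[(b)] If the girth is at least $8$ and $\deg p\le3$, then $\tr p(\mR)=\sum_n\E\,p(M_n)$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
Without 4-cycles, two resources $m\ne n$ share at most one user, so $|R_{nm}|^2=\sum_kw_{nk}w_{mk}$. Hence
\begin{equation}\label{eq:var}
\sum_{m\ne n}|R_{nm}|^2=\sum_kw_{nk}(1-w_{nk})=\operatorname{Var}M_n .
\end{equation}
Together with $R_{nn}=\E M_n$, this proves (a).

For (b), write $\mA^\dagger\mA=\mI+\mX$, where $\mX$ has zero diagonal. Two users share at most one resource, so
\[
\tr\mX^2=\sum_n\sum_{k\ne l}w_{nk}w_{nl}=\sum_n\E\,M_n(M_n-1).
\]
A term $X_{kl}X_{li}X_{ik}$ of $\tr\mX^3$ is non-zero only if $k,l,i$ are distinct and each pair of them shares a resource. Three distinct shared resources would form a 6-cycle. So all three users meet at one resource $n$, and the term equals $w_{nk}w_{nl}w_{ni}$. Thus $\tr\mX^3=\sum_n\E\,M_n(M_n-1)(M_n-2)$, and
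\[
\tr\mR^3=K+3\tr\mX^2+\tr\mX^3=\sum_n\E M_n^3 .
\]
The lower powers are covered by (a).
\end{IEEEproof}

We also need an inequality between two factorial moments.

\begin{lem}\label{lem:bern}
Let $M$ be a finite sum of independent Bernoulli variables with $j\le\E M\le j+1$, where $j\ge0$ is an integer. Put $Z=M-j$, $\delta=\E\,Z(Z-1)$ and $\tau=\E\,Z(Z-1)(Z-2)$. Then $\delta\ge0$ and $\tau\le\delta^{3/2}$.
\end{lem}
\begin{IEEEproof}
Since $Z$ is an integer, $\delta\ge0$. Let $w_k$ be the Bernoulli parameters, $p_i=\sum_kw_k^i-j$, and $b=p_1\in[0,1]$. Expanding
\[
\E(1+u)^Z=(1+u)^{-j}\prod_k(1+w_ku)=\exp\big(bu-p_2u^2/2+p_3u^3/3-\cdots\big)
\]
gives $\delta=b^2-p_2$ and $\tau=b^3-3bp_2+2p_3$.

Suppose that $p_2<0$, so that $b^2<\delta$. Since $p_3\le p_2$ and $3b-2\le b$,
\[
\tau\le b^3+(3b-2)|p_2|\le b\,\delta\le\delta^{3/2}.
\]

Otherwise $p_2=v^2$ with $0\le v\le b$. The numbers $w_k^2$ lie in $[0,1]$ and sum to $j+v^2$. They are therefore majorized by $(1,\dots,1,v^2,0,\dots)$, with $j$ ones, and convexity of $x^{3/2}$ gives $p_3\le v^3$. Hence $\tau\le(b-v)^2(b+2v)$. The arithmetic-geometric mean inequality gives $(b-v)(b+2v)^2\le(b+v)^3$, and so $\tau\le(b-v)^{3/2}(b+v)^{3/2}=\delta^{3/2}$.
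\end{IEEEproof}

We can now prove the main result.

\begin{thm}\label{thm:main}
Let $\mA$ be an $N\times K$ signature matrix with $K\ge N$, whose factor graph has no cycles of length $4$ or $6$. Then, for every $\snr>0$,
\begin{equation}
C(\mA)\le\Cus .
\end{equation}
Equality holds if and only if every resource carries $j=\lfloor K/N\rfloor$ unspread users and at most one further user.
\end{thm}
\begin{IEEEproof}
Fix $N$ and $j\ge1$. Let $L$ be the affine function that agrees with $f$ at $j$ and $j+1$, and let $\theta=f(j+1)-f(j)$ be its slope. Define
\[
\Psi(\mA)\triangleq\tr f(\mR)-\tr L(\mR)=\tr f(\mR)-NL(0)-\theta K .
\]
The claim is that $\Psi(\mA)\le0$. We prove this for all signature matrices with $N$ rows and girth at least $8$, with \emph{any} number $K\ge0$ of columns, keeping $j$ fixed. For each $K$ these matrices form a compact set, and $\Psi\le Nf(K/N)-NL(K/N)\to-\infty$ as $K\to\infty$. Hence $\Psi$ has a maximizer, and we take $\mA$ to be one.

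\emph{Step 1: every row of a maximizer satisfies $j\le W_n\le j+1$.}
Let $\mB=\mI+\snr\,\mR$ and $\mu_k=\va_k^\dagger\mB^{-1}\va_k$. Positive definiteness gives
\begin{equation}\label{eq:diag}
[\mB^{-1}]_{nn}\ge\frac1{1+\snr\,W_n}.
\end{equation}
Adding an unspread user on resource $n$ creates no cycle, and changes $\Psi$ by $\ln(1+\snr[\mB^{-1}]_{nn})-\theta$. Deleting user $k$ changes $\Psi$ by $\ln(1-\snr\,\mu_k)+\theta$. Neither change is positive, so
\begin{equation}\label{eq:exch}
[\mB^{-1}]_{nn}\le\frac1{1+j\,\snr},\qquad \mu_k\ge\frac1{1+(j+1)\snr}.
\end{equation}
The first inequality and \eqref{eq:diag} give $W_n\ge j$.

We may also vary $\va_k$ over the unit vectors with the same support. The Lagrange condition says that the restriction of $\mB^{-1}\va_k$ to this support is a multiple of $\va_k$. Taking the inner product with $\va_k$ shows that the multiple is $\mu_k$. Consequently,
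\[
\sum_k\mu_kw_{nk}=[\mB^{-1}\mR]_{nn}=\frac{1-[\mB^{-1}]_{nn}}{\snr}\le\frac{W_n}{1+\snr\,W_n},
\]
where we used \eqref{eq:diag}. By \eqref{eq:exch}, the left side is at least $W_n/(1+(j+1)\snr)$. Since $W_n>0$, we obtain $W_n\le j+1$.

\emph{Step 2: cubic interpolation with an exact remainder.}
Put $y=\lambda-j$, $Q(y)=y(y-1)$ and $t_0=j+1/\snr>1$. For $\lambda\ge0$,
\[
f(\lambda)-L(\lambda)=\int_{t_0}^\infty\Big(\frac{1-y}{t}+\frac{y}{t+1}-\frac1{t+y}\Big)\rmd t=-\int_{t_0}^\infty\frac{Q(y)\,\rmd t}{t(t+1)(t+y)} .
\]
Substituting $\frac1{t+y}=\frac{1}{t(t+1)}\big(t+1-y+\frac{Q(y)}{t+y}\big)$ in the last integral yields
\begin{equation}\label{eq:herm}
f(\lambda)-L(\lambda)=\int_{t_0}^\infty\Big[(y-2)Q(y)-(t-1)Q(y)-\frac{Q(y)^2}{t+y}\Big]\rmd\omega(t),\qquad \rmd\omega(t)\triangleq\frac{\rmd t}{t^2(t+1)^2}.
\end{equation}
We apply this identity to $\mY=\mR-j\mI$ and take the trace. Let $\delta_n$ and $\tau_n$ be the quantities of Lemma~\ref{lem:bern} for $M_n$; that lemma applies by Step~1. By Lemma~\ref{lem:mom}(b), the first two terms in the brackets contribute $\sum_n[\tau_n-(t-1)\delta_n]$.

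For the third term, Lemma~\ref{lem:mom}(a) gives $[Q(\mY)]_{nn}=\delta_n$. The matrix $t\mI+\mY$ is positive definite, and its diagonal entries are at most $t+1$ by Step~1. The Cauchy-Schwarz inequality therefore gives
\[
\delta_n^2\le\big[Q(\mY)^2(t\mI+\mY)^{-1}\big]_{nn}\,(t+1).
\]
Using also $\tau_n\le\delta_n^{3/2}$, we arrive at
\begin{equation}\label{eq:rows}
\Psi(\mA)\le\sum_n\int_{t_0}^\infty\Big[\delta_n^{3/2}-(t-1)\delta_n-\frac{\delta_n^2}{t+1}\Big]\rmd\omega(t).
\end{equation}

\emph{Step 3: the sign of the bound.}
Let $\Omega$ be the mass of $\omega$ on $[t_0,\infty)$, and let $\bar t$ be the mean of the probability measure $\omega/\Omega$ on this interval. Apply Jensen's inequality to $1/(t+1)$ in \eqref{eq:rows}, and then use $x-x^2/a\le a/4$. This gives
\begin{equation}\label{eq:final}
\Psi(\mA)\le\Omega\sum_n\delta_n\Big[\sqrt{\delta_n}-\frac{\delta_n}{\bar t+1}-(\bar t-1)\Big]\le\frac{\Omega\,(5-3\bar t\,)}{4}\sum_n\delta_n .
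\end{equation}
The conditional mean $\bar t$ increases with $t_0$, and $t_0>1$. Hence
\[
\bar t\ge\frac{\int_1^\infty t\,\rmd\omega}{\int_1^\infty\rmd\omega}=\frac{\ln2-\frac12}{\frac32-2\ln2}>\frac53 ,
\]
where the last inequality is equivalent to $\ln2>9/13=0.6923\ldots$ Thus the maximum of $\Psi$ is at most zero.

\emph{Step 4: equality.}
A matrix with $\Psi(\mA)=0$ is a maximizer, so \eqref{eq:final} forces $\delta_n=0$ for all $n$. This means that $M_n\in\{j,j+1\}$ almost surely, which is the stated condition. Conversely, under that condition the further users have disjoint supports. Then $\mR-j\mI$ is an orthogonal projection, and $\Psi(\mA)=0$.
\end{IEEEproof}

In particular, at girth at least $8$, any design in which every user is spread is strictly worse than the unspread allocation.

We next show that the exclusion of 6-cycles cannot be dropped. For rational $\beta\ge1$, let $C^{(6)}(d)$ be the supremum of $C(\mA)$ over signature matrices of any size with load $\beta$, no 4-cycles, and at most $d$ non-zero entries per column.

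\begin{thm}\label{thm:six}
Let $\rho$ be the distance from $\beta$ to the nearest integer. For all $d\ge1$ and $\snr>0$,
\begin{equation}\label{eq:six}
\frac{\rho^2\,\snr^2}{4\ln2\,(1+\beta\,\snr)(1+3\beta d\,\snr)}\le\Ccw-C^{(6)}(d)\le\frac4d\,\Ccw .
\end{equation}
Hence, for fixed $\snr$ and non-integer $\beta$, the gap is of exact order $1/d$, and $C^{(6)}(d)>\Cus$ for all sufficiently large $d$.
\end{thm}
\begin{IEEEproof}
For the right inequality we may assume $d>4$. We use the classical transversal design formed by lines over a finite field (finite geometries are also used for signature design in \cite{Millar}). Choose a power of two $q$ with $\beta d/2<q\le\beta d$, and a set $\mathcal I\subseteq\mathbb F_q$ of size $d'=\lfloor q/\beta\rfloor\le d$. Resources are the pairs $(i,y)\in\mathcal I\times\mathbb F_q$, and users are the pairs $(a,b)\in\mathbb F_q^2$. The corresponding entry of $\mA$ is $1/\sqrt{d'}$ if $y=ai+b$, and zero otherwise.

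Two lines meet at most once, so there are no 4-cycles. Grouped by $i$, the diagonal blocks of $\mR$ equal $(q/d')\mI$, and the other blocks are constant. Hence $q/d'\ge\beta$ is an eigenvalue of multiplicity at least $d'(q-1)$. Take disjoint copies and add idle resources to bring the load to exactly $\beta$. The throughput is then at least
\[
\frac{d'(q-1)}{q^2/\beta}\,\Ccw\ge\Big(1-\frac\beta q\Big)\Big(1-\frac1q\Big)\Ccw\ge\Big(1-\frac4d\Big)\Ccw .
\]

For the left inequality, put $z=1/\snr$ and $\psi(\lambda)=u-1-\ln u$, where $u=(\lambda+z)/(\beta+z)$. Then $\tr\psi(\mR)=2N\ln2\,(\Ccw-C(\mA))$. Writing $\psi=\int_1^u(x-1)x^{-1}\rmd x$ shows that
\begin{equation}\label{eq:psi}
\psi(\lambda)\ge\frac{(\lambda-\beta)^2}{2(\beta+z)(\max\{\lambda,\beta\}+z)}.
\end{equation}
Let $\mathcal S=\{n:W_n\le3\beta\}$, and let $\mR_{\mathcal S}$ be the corresponding principal submatrix. The inequalities of Fischer and Hadamard give
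\[
\tr\psi(\mR)\ge\tr\psi(\mR_{\mathcal S})+\sum_{m\notin\mathcal S}\psi(W_m).
\]
Applying the Cauchy-Schwarz inequality to each column gives $\mR\preceq d\operatorname{diag}(W_n)$. So the eigenvalues of $\mR_{\mathcal S}$ are at most $3\beta d$.

By Lemma~\ref{lem:mom}(a), row $n$ of $\mR-\beta\mI$ has squared norm $\E(M_n-\beta)^2\ge\rho^2$. By \eqref{eq:var}, the off-diagonal part of column $m$ has squared norm at most $W_m$. With $\kappa=[2(\beta+z)(3\beta d+z)]^{-1}$, inequality \eqref{eq:psi} therefore yields
\[
\tr\psi(\mR_{\mathcal S})\ge\kappa\tr(\mR_{\mathcal S}-\beta\mI)^2\ge\kappa\Big(|\mathcal S|\rho^2-\sum_{m\notin\mathcal S}W_m\Big).
\]
For $W>3\beta$, it also yields
\[
\frac{\psi(W)}{\kappa}\ge(W-\beta)^2\,\frac{3\beta}{W}\ge\frac{4W}{3}\ge W+\rho^2 .
\]
Adding these bounds gives $\tr\psi(\mR)\ge\kappa N\rho^2$, as required.
\end{IEEEproof}

The construction above helps only when $d$ is large. For regular matrices with small $d$, 6-cycles are not enough. The first part of the next theorem is an instance of the two-moment determinant bound of \cite{BG}; a related extremal result for graph energy appears in \cite{vDHK}.

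\begin{thm}\label{thm:reg}
Let $\mA$ be a $(d,r)$-regular signature matrix with $r=\beta d\ge d\ge2$, arbitrary phases, and no 4-cycles. Put $v=r(d-1)+1$. For every $\snr>0$,
\begin{equation}\label{eq:steiner}
C(\mA)\le\frac{v-1}{2v}\log_2\Big(1+\frac{r-1}{d}\,\snr\Big)+\frac1{2v}\log_2(1+r\,\snr).
\end{equation}
Equality holds for the normalized incidence matrix of a Steiner system $S(2,d,v)$, whenever one exists. If $d\le8$, then $C(\mA)\le\Cus$.
\end{thm}
\begin{IEEEproof}
Each row of $\mR$ has diagonal entry $\beta$ and exactly $v-1$ other non-zero entries, each of modulus $1/d$. So the eigenvalues lie in $[0,r]$, with mean $\beta$ and variance $(v-1)/d^2$. The law $\nu_1$ with mass $1-1/v$ at $\lambda_0=(r-1)/d$ and mass $1/v$ at $r$ has the same mean and variance. Since $f'''>0$, the quadratic that is tangent to $f$ at $\lambda_0$ and meets $f$ at $r$ dominates $f$ on $[0,r]$. Averaging it gives \eqref{eq:steiner}. In a Steiner system every two resources share exactly one user, so $d\mR-(r-1)\mI$ is the all-ones matrix and the eigenvalue law is $\nu_1$.

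Now let $d\le8$. If $d$ divides $r$, then $\Cus=\Ccw$. If $d$ divides $r-1$, then $\nu_1$ is supported on integers, where $f\le L$, with $L$ as in the proof of Theorem~\ref{thm:main}. We may thus assume $d\ge3$ and $r\ge jd+2$.

Let $\nu_0$ be the law on $\{j,j+1\}$ with mean $\beta$, and put $\Delta(z)=\int\ln(\lambda+z)\,\rmd(\nu_1-\nu_0)$. We must show that $\Delta(1/\snr)\le0$. The two laws have equal mass and mean. Hence $\Delta'(z)$ is an affine function of $z$ divided by the product of $\lambda+z$ over the four atoms. The slope of this affine function is the difference of the variances, which is at least $\beta(d-1)/d-1/4>0$. So $\Delta$ increases to $\Delta(\infty)=0$, possibly after an initial decrease, and it suffices to check that $\Delta(0)\le0$. Here
\[
\Delta(0)=\ln\lambda_0+\epsilon-\int\ln\lambda\,\rmd\nu_0,\qquad \epsilon\triangleq\frac1v\ln\frac{rd}{r-1},
\]
and $\epsilon$ decreases with $r$.

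Suppose that $j\ge2$, so that $r\ge8$. Hoeffding's lemma gives
\[
\ln\beta-\int\ln\lambda\,\rmd\nu_0\le\frac{\ln^2(1+1/j)}{8}\le\frac1{8j(j+1)}\le\frac{d}{16r}.
\]
Since $\ln\lambda_0\le\ln\beta-1/r$, we get $r\Delta(0)\le\frac d{16}+\frac{\ln(8d/7)}{d-1}-1$. This is negative for $d=3,\dots,8$.

Suppose that $j=1$. Then $\Delta(0)=\chi+\epsilon-(\ln2)/d$, where $\chi=\ln\lambda_0-(\lambda_0-1)\ln2$. Maximizing over $\lambda_0$ gives $\chi<0.06$. For $d=3,\dots,7$ and $r\ge d+2$, the value of $\epsilon$ is at most $0.121$, $0.083$, $0.061$, $0.047$ and $0.038$, respectively. Each of these is less than $(\ln2)/d-0.06$. For $d=8$, either $r\ge12$ and $\epsilon<0.026$, or $r\in\{10,11\}$, $\chi<0.05$ and $\epsilon<0.031$. In both cases $\chi+\epsilon<0.086<(\ln2)/8$.
\end{IEEEproof}

Lastly, we remove the symmetry between users. Let the link from user $k$ to resource $n$ have a fixed gain $h_{nk}$, into which the user's power is absorbed, and put $\gamma_{nk}=|h_{nk}|^2$. The throughput becomes $\frac1{2N}\log_2\det(\mI+\mH\mH^\dagger)$, where $H_{nk}=h_{nk}A_{nk}$. The best unspread allocation now depends on the gains, and we compare with it through a local argument.

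\begin{thm}\label{thm:gains}
Let $D\ge2$, $P\ge1$ and $\Lambda=1+D^2P$. Let $\mA$ be a signature matrix with at most $D$ non-zero entries in each row and column, and with girth
\begin{equation}\label{eq:girth}
g>14+2\Lambda\ln(40\Lambda^{11}).
\end{equation}
Then, for all gains with $\gamma_{nk}\le P$,
\begin{equation}\label{eq:gains}
\det(\mI+\mH\mH^\dagger)\le\max_\phi\prod_n\Big(1+\sum_{k:\,\phi(k)=n}\gamma_{nk}\Big),
\end{equation}
where $\phi$ assigns each user to one of the resources that it occupies in $\mA$.
\end{thm}
\begin{IEEEproof}
We may assume that $\mA$ maximizes the determinant among signature matrices supported within the given graph. Put
\[
b_{nk}=w_{nk}(1-w_{nk}),\qquad c=\max_{n,\;k\ne l}\gamma_{nk}b_{nk}\,\gamma_{nl}b_{nl},
\]
with $c=0$ if there is only one user.

If $c=0$, the graph of $\mH$ is a forest, because any resource on a cycle would give $c>0$. Each minor of $\mH$ then has at most one non-zero term. By the Cauchy-Binet formula, the determinant is the sum over all matchings of $\prod\gamma_{nk}w_{nk}$. This sum is the expectation of the product in \eqref{eq:gains} under the random allocation of Section~\ref{sec:model}, so \eqref{eq:gains} follows.

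Suppose then that $c>0$ is attained at $(n,k,l)$. We derive a contradiction. Let $\mH_0$ be $\mH$ without the columns $\vh_k,\vh_l$, and put $\mT=(\mI+\mH_0\mH_0^\dagger)^{-1}$. As $\mH\mH^\dagger\preceq D\operatorname{diag}(\mH\mH^\dagger)\preceq D^2P\mI$, we have $\Lambda^{-1}\mI\preceq\mT\preceq\mI$. As a function of the two columns, the determinant is proportional to
\[
\tilde F=(1+\vh_k^\dagger\mT\vh_k)(1+\vh_l^\dagger\mT\vh_l)-|\vh_k^\dagger\mT\vh_l|^2 .
\]
Let $F$ be the same expression with $\mT$ replaced by its diagonal. Let $\varepsilon$ be the largest $|T_{mm'}|$ over distinct resources $m,m'$ occupied by $k$ or $l$. Each of the three forms has modulus at most $P$, before and after the replacement, and changes by at most $DP\varepsilon$. Hence, for all signatures within the present supports,
\begin{equation}\label{eq:FF}
|\tilde F-F|\le4\Lambda^2\varepsilon .
\end{equation}

\emph{Step 1: $F$ can be increased by at least $c/(5\Lambda^4)$.}
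For $\sigma=\pm1$, replace $w_{nk}$ by $w_{nk}+\sigma b_{nk}$, and multiply the other weights of user $k$ by $1-\sigma w_{nk}$. This preserves the unit norm. Do the same for user $l$ with a sign $\sigma'$. The two users share only resource $n$, so
\[
F(\sigma,\sigma')=(U+\sigma u)(U'+\sigma'u')-(V+\sigma v)(V'+\sigma'v').
\]
Here $U=1+\sum_m\gamma_{mk}w_{mk}T_{mm}$, $V=\gamma_{nk}w_{nk}T_{nn}$, $v=\gamma_{nk}b_{nk}T_{nn}$, $\sigma u$ is the change in $U$, and primes refer to user $l$. All these quantities have modulus at most $\Lambda$. Moreover, $UU'-VV'\ge1$ and $vv'\ge c/\Lambda^2$.

The coefficients of $\sigma$, $\sigma'$ and $\sigma\sigma'$ are $\alpha=uU'-vV'$, $\alpha'=u'U-v'V$ and $\zeta=uu'-vv'$. Let $\eta$ be the largest of their moduli. Averaging over the two sign pairs that make the corresponding term equal to $\eta$ shows that some pair increases $F$ by at least $\eta$. Direct expansion gives
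\[
vv'(UU'-VV')=\alpha\alpha'+\alpha v'V+\alpha'vV'-\zeta UU'.
\]
Since $|\alpha'|\le2\Lambda^2$, the right side is at most $5\Lambda^2\eta$. Thus $\eta\ge c/(5\Lambda^4)$. On the other hand, $\tilde F$ cannot be increased, so \eqref{eq:FF} gives $\eta\le8\Lambda^2\varepsilon$. Therefore
\begin{equation}\label{eq:clow}
c\le40\Lambda^6\varepsilon .
\end{equation}

\emph{Step 2: $\varepsilon$ is much smaller than $c$.}
Two edges $e,e'$ at the same user satisfy $w_e+w_{e'}\le1$, and hence $w_ew_{e'}\le\sqrt{b_eb_{e'}}$. Consider a path of ten edges between two resources. Its eight inner edges form four pairs, each meeting at a resource. By the definition of $c$,
\begin{equation}\label{eq:path}
\prod_{e}|H_e|\le\prod_e\gamma_e^{1/2}b_e^{1/4}\le P^3c ,
\end{equation}
where the products run over the path.

The matrix $\mT$ is the resource block of the inverse of $\mJ=\left(\begin{smallmatrix}\mI&\mH_0\\-\mH_0^\dagger&\mI\end{smallmatrix}\right)$. Every principal submatrix of $\mJ$ is the identity plus a skew-Hermitian matrix, so its inverse has norm at most $1$. For nodes $x\ne m'$, block inversion gives
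\[
[\mJ^{-1}]_{xm'}=-[\mJ^{-1}]_{xx}\sum_{x'\ne x}J_{xx'}\big[(\mJ_{\setminus x})^{-1}\big]_{x'm'},
\]
where $\mJ_{\setminus x}$ omits row and column $x$.

The resources $m,m'$ in the definition of $\varepsilon$ are at distance at least $g-4$ in the graph of $\mH_0$. Apply the last identity ten times, starting from $m$. By \eqref{eq:path}, $|T_{mm'}|$ is bounded by a sum of at most $D^{10}$ terms. Each is at most $P^3c$ times the modulus of an entry of $(\mI+\mH_1\mH_1^\dagger)^{-1}$, for a submatrix $\mH_1$ of $\mH_0$, between resources at distance at least $g-14$.

Such entries decay exponentially, by the standard argument for inverses of sparse matrices \cite{DMS}. Indeed, the inverse equals $\Lambda^{-1}\sum_{i\ge0}\mX^i$, where $\mX=\mI-(\mI+\mH_1\mH_1^\dagger)/\Lambda$ has norm at most $1-1/\Lambda$. The terms with $2i<g-14$ do not contribute to the entry. Using $D^{10}P^3\le\Lambda^5$ and \eqref{eq:girth}, we obtain
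\[
\varepsilon\le D^{10}P^3c\,(1-1/\Lambda)^{(g-14)/2}<\frac{c}{40\Lambda^6},
\]
which contradicts \eqref{eq:clow}.
\end{IEEEproof}

Theorem~\ref{thm:gains} applies asymptotically to every locally tree-like sequence with bounded degrees and gains, including those of \cite{SZS}. In such a sequence, only $o(N)$ users lie on cycles that violate \eqref{eq:girth}. Deleting one user lowers the log-determinant by at most $\ln(1+P)$. The throughput therefore exceeds that of the best unspread allocation by at most $o(1)$.

\section{Numerical Results}\label{sec:num}

Table~\ref{tab} compares the designs at $\beta=1.5$ and $\snr=10$. The first two rows evaluate the known large-system formulas. The other rows follow from the listed eigenvalues.

\begin{table}[!htb]
\centering
\caption{Total throughput in bits per dimension for $\beta=1.5$ and $\snr=10$}\label{tab}
\begin{tabular}{llll}
\hline
Design & Girth & Eigenvalues of $\mR$ & Throughput\\
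\hline
Dense random spreading \cite{VS} & $4$ & Mar\v{c}enko-Pastur law & $1.745$\\
Regular, $d=2$ \cite{SZS,ZSS} & locally tree-like & density of \cite{SZS} & $1.849$\\
Regular, $d=2$, Steiner system ($4\times6$) & $6$ & $1,1,1,3$ & $1.917$\\
Unspread ($2\times3$) & $\infty$ & $1,2$ & $1.963$\\
Lines over $\mathbb F_{81}$, $d=54$ ($4374\times6561$) & $6$ & $0$ ($\times53$), $1.5$ ($\times4320$), $81$ & $1.976$\\
Columns $(1,0)$, $(\tfrac12,\pm\tfrac{\sqrt3}2)$ ($2\times3$) & $4$ & $1.5,1.5$ & $2.000$\\
\hline
\end{tabular}
\end{table}

The third row assigns one user to each pair of four resources, with repetition spreading. By Theorem~\ref{thm:reg}, it is optimal among $(2,3)$-regular matrices of any size without 4-cycles. It improves on the tree-like limit, but stays below the unspread allocation. By Theorem~\ref{thm:main}, the fourth row is optimal among all matrices of girth at least $8$. The fifth row exceeds it by using 6-cycles and $54$ resources per user. The last row reaches the Cover-Wyner bound with a single 4-cycle.

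\section{Concluding Remarks}\label{sec:conc}

For equal-power users on the non-fading Gaussian channel, the optimal throughput without 4-cycles and 6-cycles is the linear interpolation of the Cover-Wyner bound between integer loads. Any throughput gain from spreading in this model must therefore come from the cycles that message-passing designs try to avoid. Our results do not address discrete constellations, or diversity against fading that is unknown to the scheduler, where spreading serves other purposes. We do not know whether girth $8$ suffices in Theorem~\ref{thm:gains}; the constant in \eqref{eq:girth} is far too large for practical systems. We also do not know the smallest $d$ for which a matrix with arbitrary amplitudes and no 4-cycles can exceed $\Cus$.

\end{document}
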